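\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Null}{{\rm Null}(\Phi)}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{On RIC Bounds of Normalized Sensing Matrices for $\ell_q$ Recovery on All Supports and on Almost All Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse recovery by $\ell_q$ minimization, $q\in(0,1)$, for sensing matrices with unit columns. We determine the sharp bound $\delta^*(q)$ on the restricted isometry constant (RIC) $\delta_{2k}$ for recovering all $k$-sparse vectors when $k$ is large. For every $q$ it is strictly larger than the bound of Zhang and Li, which is optimal without normalization. At $q=0.9181$, where Hsia and Sheu required $\delta_{2k}\le1/2$, the bound of Zhang and Li is about $0.732$ and ours is about $0.778$. We also show that failure above $\delta^*(q)$ is rare. If $\delta_{2k}\le\delta$ for any fixed $\delta<1$, and $k$ and $n/k$ are large, then on all but an exponentially small fraction of the supports every vector is recovered for all $q$ simultaneously.
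\end{abstract}

\section{Introduction}

Compressed sensing seeks to reconstruct a sparse vector $x\in\R^n$ from $b=\Phi x$, where $\Phi$ is an $m\times n$ matrix with $m\ll n$. We write $\|x\|_0$ for the number of nonzero entries of $x$, and call $x$ $k$-sparse if $\|x\|_0\le k$. The quality of $\Phi$ is usually measured as in \cite{CT}.

\begin{defi}
The restricted isometry constant $\delta_s$ is the least number such that
\[
\bigl|\,\|\Phi x\|_2^2-\|x\|_2^2\,\bigr|\le\delta_s\|x\|_2^2
\quad\hbox{for all $s$-sparse }x.
\]
\end{defi}

For $q\in(0,1]$, we say that $\ell_q$ minimization \emph{recovers} $x$ if $x$ is the only solution of
\[
\min\{\|z\|_q\mid \Phi z=\Phi x,\ z\in\R^n\}.
\]
For $q=1$, Cai and Zhang \cite{CZ} proved that $\delta_{2k}<1/\sqrt2$ is the sharp condition for recovering all $k$-sparse vectors. For $q<1$ our starting point is the following theorem of Hsia and Sheu.

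\begin{theorem}[\cite{HS}]\label{thm:HS}
If $\delta_{2k}\le1/2$ and $q\in(0,0.9181]$, then $\ell_q$ minimization recovers every $k$-sparse vector.
\end{theorem}

Larger constants were obtained in \cite{WC,WLZ}, among other papers. The best result known to us is due to Zhang and Li. It matches the counterexamples of Davies and Gribonval.

\begin{theorem}[\cite{ZL,DG}]\label{thm:ZL}
Let $\eta_q\in(0,1)$ solve $1+\eta^{2/q}=\frac2q(1-\eta)$, and let
\[
\delta^\circ(q)=\frac{\eta_q}{2-q-\eta_q}.
\]
If $\delta_{2k}<\delta^\circ(q)$, then $\ell_q$ minimization recovers every $k$-sparse vector. No larger constant has this property for all $k$ and all $\Phi$.
\end{theorem}

So the bound cannot be raised for all matrices and all supports. The matrices of \cite{DG}, however, do not have columns of unit length, which is the customary normalization. We show that under this normalization Theorems \ref{thm:HS} and \ref{thm:ZL} can be improved in two ways, and that both new bounds are sharp.

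First, Theorem \ref{thm:all} gives an explicit $\delta^*(q)>\delta^\circ(q)$ such that $\delta_{2k+1}<\delta^*(q)$ guarantees the recovery of every $k$-sparse vector. The condition $\delta_{2k}<(1-\frac1{2k})\delta^*(q)$ therefore suffices too. This improves Theorem \ref{thm:ZL} once $k$ is large in terms of $q$; we claim no improvement for small $k$. The constant $\delta^*(q)$ cannot be increased. Some approximate values, which are not used in the proofs, are as follows.
\[
\begin{array}{c|cccc}
q&0.25&0.5&0.75&0.9181\\ \hline
\hbox{Theorem \ref{thm:HS}}&0.5&0.5&0.5&0.5\\
\delta^\circ(q)&0.930&0.858&0.784&0.732\\
\delta^*(q)&0.961&0.911&0.844&0.778
\end{array}
\]

Second, Theorem \ref{thm:most} replaces $1/2$ by \emph{any} fixed $\delta<1$ and removes the restriction on $q$. The price is that $k$ and $n/k$ must be large and that a fraction $e^{-ck}$ of the supports is excluded. The matrix is deterministic, the signs and magnitudes of the signal are arbitrary, and the excluded supports do not depend on $q$. Earlier results on random supports concern $\ell_1$ minimization and use coherence conditions with random signs \cite{Tr,BMW}, or special matrices \cite{Ch}. On a given support, recovery for $q=1$ does not imply recovery for $q<1$. For example, if the null space is spanned by $(1,1,3)$, all vectors supported on $\{1,2\}$ are recovered for $q=1$, but not for $q=1/2$.

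Each result rests on one inequality, and both inequalities are proved in Section 2.

\section{Two Key Inequalities}

From now on the columns $\phi_1,\dots,\phi_n$ of $\Phi$ have unit length. We write $\|\cdot\|$ for the Euclidean or operator norm, and $x_S$ for the vector equal to $x$ on $S$ and to zero elsewhere. The matrix $K=\Phi^T\Phi-I$ has zero diagonal. Averaging $\langle x_S,Kx_S\rangle$ over the $s$-subsets $S$ of the support of $x$ gives the known bound (see \cite[Chapter 6]{FR})
\begin{equation}\label{order}
\delta_{s'}\le\frac{s'-1}{s-1}\,\delta_s,\qquad 2\le s\le s'.
\end{equation}

We shall replace vectors by random sparse vectors. This is Maurey's empirical method. It was combined with bounds on the columns in \cite{Ol,LM}, and the polytope decomposition of \cite{CZ} is closely related. We need a sample that is pairwise independent and also has bounded size. The construction uses the weights of Sampford's design \cite{Sa}, followed by a thinning step.

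\begin{lemma}\label{lem:sample}
Let $s\ge2$ be an integer and let $p\in[0,1]^n$ satisfy $\sum_ip_i\le s-1$. There is a random set $S$ with $|S|\le s$, $\Prob(i\in S)=p_i$, and $\Prob(i,j\in S)=p_ip_j$ for $i\ne j$.
\end{lemma}

\begin{proof}
By adding auxiliary indices, to be deleted at the end, we may assume $\sum_ip_i=s-1$. Let $R$ contain each $i$ independently with probability $p_i$. The possible values of $|R|$ form an interval of integers containing $s-1$. So if $\Prob(|R|=s)=0$, we can take $S=R$.

Otherwise put $B=\sum_{l\notin R}p_l$, and draw $R$ from its law reweighted by $(B+1)1_{|R|=s}$. With probability $B/(B+1)$ let $S=R$. With the remaining probability, form $S$ by keeping each $i\in R$ independently with probability $p_i$.

For $|I|\in\{1,2\}$ let $\chi(S)=\prod_{i\in I}(1_{i\in S}-p_i)$. We must show that $\E\chi(S)=0$. In terms of the original law of $R$, this expectation is proportional to
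\begin{equation}\label{twoterms}
\E\bigl[B\chi(R);\,|R|=s\bigr]+\E\Bigl[\prod_{i\in I}p_i(1_{i\in R}-1);\,|R|=s\Bigr].
\end{equation}
Put $\sigma=\prod_{I}p_i(1-p_i)$, $\pi=\sum_Ip_i$, and
\[
w_l=\Prob(|R\setminus I|=l),\qquad
b_l=\E\Bigl[\sum_{a\notin R\cup I}p_a;\,|R\setminus I|=l\Bigr].
\]
For $a\notin I$ we have
\[
p_a\Prob(a\notin R,|R\setminus I|=l-1)=(1-p_a)\Prob(a\in R,|R\setminus I|=l).
\]
Summing over $a$ gives $b_l-b_{l-1}=(s-1-\pi-l)w_l$. Hence the first term of (\ref{twoterms}) is
\begin{align*}
\sigma(b_{s-1}-b_s-\pi w_s)&=\sigma w_s&&\hbox{if }|I|=1,\\
\sigma(b_{s-2}-2b_{s-1}+b_s-\pi w_{s-1}+\pi w_s)&=-\sigma w_s&&\hbox{if }|I|=2.
\end{align*}
The second term is $(-1)^{|I|}\sigma w_s$, so the sum vanishes.
\end{proof}

Let $p$ and $S$ be as in Lemma \ref{lem:sample}, let $\xi\in\R^n$, and put $x_i=p_i\xi_i$. Since $K$ has zero diagonal, $\langle x,Kx\rangle=\E\langle\xi_S,K\xi_S\rangle$. Therefore
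\begin{equation}\label{frac}
\bigl|\,\|\Phi x\|^2-\|x\|^2\,\bigr|\le\delta_s\sum_ip_i\xi_i^2 .
\end{equation}
This yields our first key inequality.

\begin{lemma}\label{lem:key1}
For $\delta>0$, the function
\[
F(p,r)=\frac{(p-\delta)(r+\delta)}{p+r}
\]
is concave on $\{p+r>0\}$. Suppose $\delta_{2k+1}\le\delta$ and $h\in\Null$. Let $p_i\in(0,1]$ and $r_i\in[0,1]$, for $i\in\supp h$, satisfy $\sum p_i\le2k$ and $\sum r_i\le2k$. Then
\[
\sum_{i\in\supp h}h_i^2F(p_i,r_i)\le0 .
\]
\end{lemma}

\begin{proof}
Concavity follows from $F=(p-\delta)-(p-\delta)^2/(p+r)$. On $\supp h$ put
\[
\xi_i=\frac{h_i(r_i+\delta)}{\delta(p_i+r_i)},\qquad
\zeta_i=\frac{h_i(p_i-\delta)}{\delta(p_i+r_i)},\qquad
x_i=p_i\xi_i,\qquad y_i=r_i\zeta_i,
\]
and let $x,y$ vanish elsewhere. Then $x-y=h$, so $\Phi x=\Phi y$. By (\ref{frac}),
\[
0=\|\Phi x\|^2-\|\Phi y\|^2\ge\sum_i\bigl(p_i(p_i-\delta)\xi_i^2-r_i(r_i+\delta)\zeta_i^2\bigr)
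=\frac1\delta\sum_ih_i^2F(p_i,r_i).\qedhere
\]
\end{proof}

The second inequality concerns a uniformly random $k$-subset $T$ of $\{1,\dots,n\}$. For the rest of this section, fix $\delta\in(0,1)$ and $\gamma\in(0,1/4]$, let $k$ be large, and assume
\begin{equation}\label{standing}
\delta_s\le\delta\quad\hbox{for all }s\le(2+2\gamma)k .
\end{equation}
Put
\[
N=\frac nk,\qquad \kappa=\frac{1+\delta}2,\qquad A=\frac3{\gamma(1-\delta)}.
\]
Constants in $O(\cdot)$ depend only on $\delta$ and $\gamma$. By (\ref{order}) with $s=2k+1$, every index set $L$ and every $y\in\R^m$ satisfy
\begin{equation}\label{upper}
\sum_{j\in L}\langle\phi_j,y\rangle^2\le\Bigl(2+\frac{\delta|L|}{2k}\Bigr)\|y\|^2 .
\end{equation}
In particular, $\Phi$ has norm $O(1)$ on $O(k)$-sparse vectors.

We first show that, after a projection, $\Phi$ is nearly isometric on bounded vectors supported on $T$. The decoupling argument is standard for random submatrices; compare \cite{RV,Tr}.

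\begin{lemma}\label{lem:iso}
Let $\eta\in(0,1)$, and let $k$ and $N$ be large in terms of $\eta$. For every subspace $W_0\subset\R^m$ of dimension at most $k$, there is an orthogonal projection $P$ vanishing on $W_0$ such that $\Psi=P\Phi$ satisfies
\begin{equation}\label{iso}
\E\max_{\supp u\subset T,\ \|u\|_\infty\le1}\bigl|\,\|\Psi u\|^2-\|u\|^2\,\bigr|=O(\eta k).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $2(4\epsilon/\eta^2)^{\eta^2}\le1/8$. Let $W$ be spanned by $W_0$ and the eigenvectors of $\Phi\Phi^T$ with eigenvalue above $\epsilon N$. The trace of $\Phi\Phi^T$ is $n$, so $\dim W\le2k/\epsilon$. Let $P$ project onto $W^\perp$ and put $\psi_j=P\phi_j$. Then $\|\Psi\|^2\le\epsilon N$.

We begin with the diagonal terms. Let $L=\{j\mid1-\|\psi_j\|^2\ge\eta\}$, and let $y$ be a standard Gaussian vector in $W$. Each $j\in L$ satisfies $\langle\phi_j,y\rangle^2\ge8/\epsilon$ with probability at least some $\pi_0(\eta)>0$. By Chebyshev's inequality, $\|y\|^2\le4k/\epsilon$ except with probability $1/k$. In that case (\ref{upper}) allows at most $2k$ indices with $\langle\phi_j,y\rangle^2\ge8/\epsilon$. Hence $|L|(\pi_0-1/k)\le2k$, and so $|L|\le\eta n$ for large $k$ and $N$. This gives $\E\sum_{j\in T}(1-\|\psi_j\|^2)\le2\eta k$.

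For the off-diagonal terms, list $T$ in random order as $i_1,\dots,i_k$. The sum $\sum_{a\ne b}u_au_b\langle\psi_{i_a},\psi_{i_b}\rangle$ is affine in each $u_a$, so its modulus is largest at some $u\in\{\pm1\}^k$. It equals four times the average, over $J\subset\{1,\dots,k\}$, of
\begin{equation}\label{decouple}
\sum_{a\in J}u_a\langle\psi_{i_a},y\rangle,\qquad\hbox{where now } y=\sum_{b\notin J}u_b\psi_{i_b}.
\end{equation}
Fix $J$ and $u$, and condition on $(i_b)_{b\notin J}$. Since $\|y\|^2\le2k$, at most $2\epsilon n/\eta^2$ indices $j$ have $|\langle\psi_j,y\rangle|>\eta$. The probability that more than $\eta^2k$ of the $i_a$, $a\in J$, are among them is at most $2^k(4\epsilon/\eta^2)^{\eta^2k}\le8^{-k}$. Outside this event, the modulus of (\ref{decouple}) is at most $\eta k+\eta\sqrt{2k}\,\|y\|\le3\eta k$.

There are $4^k$ pairs $(J,u)$. So the off-diagonal sum has modulus at most $12\eta k$ for all $u$, except with probability $2^{-k}$. Its modulus never exceeds $2k$, and (\ref{iso}) follows.
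\end{proof}

The second key inequality says that one additional column, even if it is chosen after $T$ is known, cancels on average at most one column indexed by $T$. The proof uses the Shannon entropy $H$, with natural logarithms. The choice of $C$ below is modeled on the extraction of a core in sunflower arguments \cite{ALWZ}, and the use of conditionally independent copies on dependent random choice \cite{FS}.

\begin{lemma}\label{lem:key2}
Let $M$ be an integer that is large in terms of $\delta$, let $\eta=M^{-4}$, and let $k$ and $N$ be large in terms of $M,\delta,\gamma$. Let $T$ and random vectors $x,v\in(M^{-1}\mathbb Z)^n$ be defined on a finite probability space. Suppose that $\supp x\subset T$, that $1\le|x_i|\le M$ on $\supp x$, that $\|v\|_0\le3k$, and that $\|x\|^2+\|v\|^2\le(A+3)k$.

Then there are a random set $C\subset\supp x$ and a deterministic orthogonal projection $P$ such that $\Psi=P\Phi$ satisfies (\ref{iso}) and, with $w=\Psi(v+x_C)$,
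\begin{equation}\label{key2}
\E\|\Psi(x+v)\|^2+\E\|v\|_0\ge\E\|x\|_0+(1-\kappa)\E\|w\|^2-O(k/M).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the set $C$.} For $\lambda\ge1$, a set of at most $\lambda k$ indices has at most $(e\lambda k/l)^l\le\lambda^le^k$ subsets of size $l$. On a given support of size at most $3k$, there are $e^{O(Mk)}$ vectors with entries in $M^{-1}\mathbb Z$ and $\ell_1$ norm $O(k)$. Therefore
\[
H(v)\le\E\|v\|_0\log N+O(Mk).
\]
Among the finitely many random sets $C\subset\supp x$ on our probability space, choose one maximizing
\[
\E|C|-\frac{H(v,x_C)}{\eta\log N},
\]
and put $Y=(v,x_C)$. Comparison with the empty set gives
\begin{equation}\label{HY}
H(Y)\le(\E\|v\|_0+2\eta k)\log N .
\end{equation}

Let $\pi_j=\pi_j(Y)=\Prob(j\in T\mid Y)$. Then $\sum_j\pi_j=k$, and $\pi_j=1$ on $C$. Call $j$ \emph{heavy} if $\pi_j>N^{-\eta^2}$. Given $Y$, there are at most $kN^{\eta^2}$ heavy indices. Let $C^+\supset C$ be the set of heavy indices in $\supp x$. The count above gives $H(x_{C^+}\mid Y)\le2\eta^2k\log N$. Since $H(v,x_{C^+})\le H(Y)+H(x_{C^+}\mid Y)$, the maximality of $C$ implies
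\begin{equation}\label{heavy}
\E|C^+\setminus C|\le2\eta k .
\end{equation}

Put $\iota_j=\max\{\eta,\log(N\pi_j)/\log N\}\in[\eta,1]$. We have $H(T)\ge k\log N$. Subadditivity of entropy gives $H(T\mid Y)\le\E\sum_j\pi_j\log(e/\pi_j)$. Thus $\E\sum_j\pi_j\log(N\pi_j)\le H(Y)+k$. Each term of this sum is at least $-1/(eN)$, so discarding the negative terms adds at most $k$. With (\ref{HY}) we obtain
\begin{equation}\label{budget}
\E\sum_{j\in T}\iota_j=\E\sum_j\pi_j\iota_j\le\E\|v\|_0+4\eta k .
\end{equation}

\emph{Step 2: the projection.} The vector $z=\Phi(v+x_C)$ is a function of $Y$, and $\|z\|^2=O(k)$. Apply Lemma \ref{lem:iso} with $W_0$ spanned by $k$ leading eigenvectors of $\E zz^T$. Then $w=Pz$ satisfies $\|\E ww^T\|\le\E\|z\|^2/k=O(1)$. Hence the Frobenius norm satisfies $\|\E ww^T\|_F^2=O(k)$.

Let $J$ be a uniformly random element of $T$. The indicator vector of $T$ has covariance matrix at most $(k/n)I$. So every real function $X$ of $Y$ satisfies $\sum_j{\rm Cov}(1_{j\in T},X)^2\le(k/n)\E X^2$. Equivalently, ${\rm Var}(\E[X\mid J])\le\E X^2/k$.

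Let $Y^1,Y^2,\dots$ be copies of $Y$ that are conditionally independent given $J$, and let $w^1,w^2,\dots$ be the corresponding vectors. Applying the variance bound to the entries of $ww^T$ gives
\begin{equation}\label{orth}
\E\langle w^1,w^2\rangle^2=\E\bigl\|\E[ww^T\mid J]\bigr\|_F^2
\le\|\E ww^T\|_F^2+\frac{\E\|w\|^4}k=O(k).
\end{equation}

\emph{Step 3: correlation requires information.} Call $j$ \emph{bad} for $Y$ if it is not heavy, $\|w\|^2\ge\eta k$, and
\[
\langle\phi_j,w\rangle^2>\frac{\kappa\iota_j}k\|w\|^2 .
\]
We claim that the expected number of bad $j\in T$ is at most $\eta k$.

A bad index has $\iota_j\le1-\eta^2$. Define its \emph{type} as $t=\lfloor(1-\eta^2)/\iota_j\rfloor$. Then $1\le t\le1/\eta$ and
\begin{equation}\label{type}
\frac{1-\eta^2}{2t}\le\iota_j\le\frac{1-\eta^2}t .
\end{equation}
Let $\beta_t$ be the probability that $J$ is bad of type $t$. It suffices to show that $\beta_t\to0$ as $k,N\to\infty$ with $\eta$ fixed.

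Let $\mathcal E$ be the event that $J$ is bad of type $t$ for each of $Y^1,\dots,Y^t$, and that $|\langle w^a,w^b\rangle|\le\eta^4k$ for all $a\ne b$. By Jensen's inequality and (\ref{orth}),
\[
\Prob(\mathcal E)\ge\beta_t^{\,t}-O(\eta^{-10}/k).
\]
On $\mathcal E$, a suitable choice of signs in $y=\sum_{a=1}^t\pm w^a/\|w^a\|$ gives
\[
\langle\phi_J,y\rangle^2\ge\frac{t\kappa(1-\eta^2)}{2k},\qquad \|y\|^2\le t(1+\eta^2).
\]
As $M$ is large, $y\ne0$ and $\langle\phi_J,y\rangle^2\ge\frac{\kappa+\delta}{4k}\|y\|^2$. By (\ref{upper}), at most $8k/(\kappa-\delta)$ indices satisfy this for a given nonzero $y$. So on $\mathcal E$ the index $J$ lies in a list of size $O(2^tk)$ determined by $Y^1,\dots,Y^t$.

On the other hand, Bayes' formula gives
\[
\Prob(J=j,Y^1=y_1,\dots,Y^t=y_t)=\frac1n\prod_{a=1}^tN\pi_j(y_a)\,\Prob(Y=y_a).
\]
By (\ref{type}), $\prod_aN\pi_j(y_a)\le N^{1-\eta^2}$ on $\mathcal E$. Summing over the list and over $y_1,\dots,y_t$ gives $\Prob(\mathcal E)=O(2^tN^{-\eta^2})$. The claim follows.

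\emph{Step 4: the estimate.} Let $D=\supp x\setminus C$ and $\Lambda=\sum_{j\in D}\iota_j\le k$. Let $D_0$ consist of the heavy and the bad indices in $D$. By (\ref{heavy}) and Step 3, $\E|D_0|\le3\eta k$. Since $Pw=w$, we have $\langle\Psi x_D,w\rangle=\sum_{j\in D}x_j\langle\phi_j,w\rangle$. If $\|w\|^2<\eta k$, this is $O(\sqrt\eta\,k)$. Otherwise the Cauchy--Schwarz inequality gives
\begin{align*}
2|\langle\Psi x_D,w\rangle|&\le2\|x_D\|\sqrt{\kappa\Lambda/k}\,\|w\|+O\bigl(M\sqrt{|D_0|k}\bigr)\\
&\le\|x_D\|^2\Lambda/k+\kappa\|w\|^2+O\bigl(M\sqrt{|D_0|k}\bigr).
\end{align*}
Now expand $\|\Psi(x+v)\|^2=\|\Psi x_D+w\|^2$ and apply (\ref{iso}) to $x_D/M$. Since $\eta=M^{-4}$, we get
\[
\E\|\Psi(x+v)\|^2\ge\E\bigl[\|x_D\|^2(1-\Lambda/k)\bigr]+(1-\kappa)\E\|w\|^2-O(k/M).
\]
We have $\|x_D\|^2\ge|D|$, $|D|\le k$, and $\iota_j=1$ on $C$. Hence
\[
\|x_D\|^2(1-\Lambda/k)\ge|D|-\Lambda\ge\|x\|_0-\sum_{j\in T}\iota_j .
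\]
Together with (\ref{budget}) this proves (\ref{key2}).
\end{proof}

\section{Main Results}

We use the null space property in its usual form.

\begin{lemma}[\cite{GN}]\label{lem:nsp}
All $k$-sparse vectors are recovered by $\ell_q$ minimization if and only if $\|h_T\|_q<\|h_{T^c}\|_q$ for every nonzero $h\in\Null$, where $T$ indexes $k$ entries of $h$ of largest modulus.
\end{lemma}

For $\nu\ge1$ and $\theta\in I_\nu=[1,\min\{\nu,2\}]$, define
\begin{align*}
Q(\delta,\nu,\theta)&=F(1,2-\theta)+\nu^{1-2/q}F(1/\nu,\theta/\nu)\\
&=\frac{(1-\delta)(2-\theta+\delta)}{3-\theta}-\nu^{-2/q}\,\frac{(\delta\nu-1)(\delta\nu+\theta)}{1+\theta}.
\end{align*}
This is a concave quadratic in $\delta$, positive at $0$ and nonpositive at $1$. Let $d(\nu,\theta)\in(0,1]$ be its positive root, and set
\begin{equation}\label{deltastar}
\delta^*(q)=\inf_{\nu\ge1}\ \max_{\theta\in I_\nu}\ d(\nu,\theta).
\end{equation}

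\begin{theorem}\label{thm:all}
Let $q\in(0,1)$.
\begin{itemize}
\item[(a)] Let $k\ge1$ and let $\Phi$ have unit columns. If $\delta_{2k+1}<\delta^*(q)$, and in particular if $\delta_{2k}<(1-\frac1{2k})\delta^*(q)$, then $\ell_q$ minimization recovers every $k$-sparse vector.
\item[(b)] For every $\epsilon>0$ and all large $k$, there is a matrix with unit columns and $\delta_{2k}\le\delta_{2k+1}\le\delta^*(q)+\epsilon$ for which some $k$-sparse vector is not an $\ell_q$ minimizer.
\item[(c)] $\delta^*(q)>\delta^\circ(q)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The second condition implies the first by (\ref{order}). Choose $\delta>0$ with $\delta_{2k+1}\le\delta<\delta^*(q)$, and suppose that $h\neq0$ violates the condition of Lemma \ref{lem:nsp}. Since $\delta<1$, $h$ has more than $2k$ nonzero entries. Below, $i$ runs over $T$ and $j$ over $\supp h\setminus T$.

Put $\alpha_l=|h_l|^q$, and scale $h$ so that $\sum_i\alpha_i=1$. Then $\alpha_0=1-\sum_j\alpha_j\ge0$. Let $\nu_{ij}=\alpha_i/\alpha_j\ge1$. By (\ref{deltastar}) there is $\theta_{ij}\in I_{\nu_{ij}}$ with $Q(\delta,\nu_{ij},\theta_{ij})>0$. Define
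\[
(p_i,r_i)=\alpha_0(1,1)+\sum_j\alpha_j(1,2-\theta_{ij}),\qquad
(p_j,r_j)=\sum_i\alpha_i\Bigl(\frac1{\nu_{ij}},\frac{\theta_{ij}}{\nu_{ij}}\Bigr).
\]
These are convex combinations of points of $(0,1]\times[0,1]$. Since $\alpha_i/\nu_{ij}=\alpha_j$, both $p$ and $r$ have sum $k(2-\alpha_0)\le2k$. Now use the concavity of $F$, the inequality $F(1,1)>0$, and the identity $\alpha_ih_j^2=\alpha_jh_i^2\nu_{ij}^{1-2/q}$. They give
\[
\sum_{l\in\supp h}h_l^2F(p_l,r_l)\ge\sum_{i,j}\alpha_jh_i^2\,Q(\delta,\nu_{ij},\theta_{ij})>0 .
\]
This contradicts Lemma \ref{lem:key1}.

(b) As in \cite{DG}, the null vector will take two values. Note that $\delta^*(q)<1$, since $Q(1,\nu,\theta)<0$ for $\nu>1$. Fix $\delta$ with $\delta^*(q)<\delta<\min\{1,\delta^*(q)+\epsilon\}$. There is $\nu$ such that $Q(\delta,\nu,\theta)<0$ on $I_\nu$, and this forces $\delta\nu>1$. For $\omega>0$ slightly smaller than $\nu^{-1/q}$ we then have
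\begin{equation}\label{strict}
\delta\nu>1,\qquad\nu\omega^q<1,\qquad F_1+\nu\omega^2F_2<0\ \hbox{ on }I_\nu,
\end{equation}
where $F_1=F(1,2-\theta)>0$ and $F_2=F(1/\nu,\theta/\nu)<0$. For large $k$, (\ref{strict}) remains true when $\nu$ is replaced by $\lfloor\nu k\rfloor/k$. So we assume that $\nu k$ is an integer. Put
\[
U(\theta)=\frac{\nu\omega^2(2-\theta)}{\delta+2-\theta}+\frac\theta{\delta\nu+\theta},\qquad
L=\frac{\nu\omega^2}{1-\delta}-\frac1{\delta\nu-1},\qquad
\tau=\frac1{\max_{I_\nu}U}.
\]
Then $L-U(\theta)=\delta(\nu\omega^2/F_1+1/F_2)>0$ by (\ref{strict}). Thus $\tau L>1$. Also $\tau(1+\nu\omega^2)>1$, and $\tau$ stays bounded as $k\to\infty$. The matrix
\[
\Gamma=\begin{pmatrix}\nu\omega^2\tau-1&-\omega\tau\\-\omega\tau&(\tau-1)/\nu\end{pmatrix}
\]
satisfies $\Gamma_{22}+\delta>0$ and
\[
\det\Gamma=\frac{1-\tau(1+\nu\omega^2)}\nu<0,\qquad
\det(\Gamma+\delta I)=(1-\delta)\Bigl(\delta-\frac1\nu\Bigr)(\tau L-1)>0 .
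\]
So $\Gamma$ has exactly one negative eigenvalue, and this eigenvalue exceeds $-\delta$. Since $\nu\omega<1$, we have $\Gamma_{11}<\Gamma_{22}$. The corresponding unit eigenvector $(e_1,e_2)$ therefore has $e_1^2\ge e_2^2$.

Split $k+\nu k$ indices into two blocks of sizes $k$ and $\nu k$. Let $K_0$ have all entries of its $(a,b)$ block equal to $\Gamma_{ab}/k$. For $x=(x^1,x^2)$, let $y_a$ be $k^{-1/2}$ times the sum of the entries of $x^a$. Then
\begin{equation}\label{form}
\langle x,K_0x\rangle=y^T\Gamma y=\tau\bigl(\omega\sqrt\nu\,y_1-y_2/\sqrt\nu\bigr)^2-y_1^2-y_2^2/\nu .
\end{equation}
Since $\|x\|^2\ge y_1^2+y_2^2/\nu$, the matrix $I+K_0$ is positive semidefinite. It annihilates $h=(1,\dots,1,\omega,\dots,\omega)$.

If $x$ is $2k$-sparse, there is $\theta\in I_\nu$ with $y_1^2\le(2-\theta)\|x^1\|^2$ and $y_2^2\le\theta\|x^2\|^2$. Hence
\[
y^T\Gamma y\ge-\delta(e_1y_1+e_2y_2)^2\ge-\delta\bigl((2-\theta)e_1^2+\theta e_2^2\bigr)\|x\|^2\ge-\delta\|x\|^2 .
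\]
The same two bounds can be written as
\[
y_1^2\le\frac{2-\theta}{\delta+2-\theta}\bigl(\delta\|x^1\|^2+y_1^2\bigr),\qquad
\frac{y_2^2}\nu\le\frac\theta{\delta\nu+\theta}\Bigl(\delta\|x^2\|^2+\frac{y_2^2}\nu\Bigr).
\]
By the Cauchy--Schwarz inequality, the squared bracket in (\ref{form}) is at most $U(\theta)(\delta\|x\|^2+y_1^2+y_2^2/\nu)$. So $y^T\Gamma y\le\delta\|x\|^2$.

It remains to correct the diagonal. Let $\Pi_a$ project orthogonally onto the vectors supported on block $a$ whose entries sum to zero. Then $K_0\Pi_a=0$ and $\Pi_ah=0$. For suitable $\epsilon_1,\epsilon_2$ of order $1/k$, the matrix $I+K_0+\epsilon_1\Pi_1+\epsilon_2\Pi_2$ has unit diagonal. For large $k$ it is positive semidefinite, so it equals $\Phi^T\Phi$ for some $\Phi$ with unit columns and $\Phi h=0$.

We have $\delta_{2k}\le\delta+\max_a|\epsilon_a|$. By (\ref{order}), $\delta_{2k+1}\le\delta^*(q)+\epsilon$ for large $k$. If $T$ is the first block, then $\Phi h_T=\Phi(-h_{T^c})$, while $\|h_{T^c}\|_q^q=\nu\omega^qk<\|h_T\|_q^q$.

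(c) Write $y=\nu^{-2/q}$ and $\varphi(\nu)=(1+y)/(1+(2\nu-1)y)$. This function is less than $1$ on $(1,\infty)$ and tends to $1$ at both ends. Differentiation shows that its only critical point is $\nu=1/\eta_q$, where it equals $\delta^\circ(q)$. Thus $\varphi\ge\delta^\circ(q)$.

We have $d(\nu,1)^2=(1+y)/(1+\nu^2y)$ and
\[
(1+(2\nu-1)y)^2-(1+y)(1+\nu^2y)=y(\nu-1)\bigl(3-\nu+(3\nu-1)y\bigr).
\]
So $d(\nu,1)>\varphi(\nu)$ for $1<\nu\le3$. Since $d(1,1)=1$, compactness gives $\min_{\nu\in[1,3]}d(\nu,1)>\delta^\circ(q)$.

For $\nu\ge3$, put $y_0=3^{-2/q}<1/9$, so that $\nu^2y\le9y_0$. The inequality $(z-1)(z+2)\le9z^2/8$ gives $Q(\delta,\nu,2)\ge\delta(1-\delta-27\delta y_0/8)$. Therefore
\[
d(\nu,2)\ge\frac8{8+27y_0}>\frac{1+y_0}{1+5y_0}=\varphi(3)\ge\delta^\circ(q).\qedhere
\]
\end{proof}

\begin{remark}
For small $q$, normalization asymptotically at least halves the distance from the bound to $1$. Put $\nu=e^{qt}$. As $q\to0$, both $(1-d(\nu,1)^2)/q$ and $(1-\varphi(\nu))/q$ converge to $2t/(e^{2t}+1)$, uniformly in $t\ge0$. Hence $1-\delta^*(q)\le(\frac12+o(1))(1-\delta^\circ(q))$.
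\end{remark}

We next ask how many supports can fail when $\delta^*(q)<\delta_{2k}<1$. It is convenient to work with the minimax concave penalty of \cite{Zh},
\[
g(u)=1-\bigl(1-\min\{|u|,1\}\bigr)^2,\qquad G(h)=\sum_ig(h_i).
\]
Given $h$ and a $k$-set $T$, put
\[
p_j=\min\{|h_j|,1\},\qquad V=\sum_{j\notin T}p_j(1-p_j).
\]
Then
\begin{equation}\label{GV}
G(h_{T^c})=V+\sum_{j\notin T}p_j=2V+\sum_{j\notin T}p_j^2 .
\end{equation}
In the next two lemmas we assume (\ref{standing}) and keep the notation that follows it.

\begin{lemma}\label{lem:var}
If $h\in\Null$ and $G(h_{T^c})\le(1+\gamma)k$, then $\|h\|^2\le AV\le Ak$ and $G(h_{T^c})\le(A+2)V$.
\end{lemma}

\begin{proof}
Let $S=\{j\notin T\mid|h_j|>1-\gamma\}$ and $R=(T\cup S)^c$. On $S$ we have $g(h_j)\ge1-\gamma^2$, so $|S|\le k/(1-\gamma)\le(1+2\gamma)k$. Also $\|h_R\|^2\le\sum_Rp_j\le V/\gamma$, and $\sum_Rp_j\le2k-1$ by (\ref{GV}). Apply (\ref{standing}), and then (\ref{frac}) with $\xi_j=\pm1$, to get
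\[
(1-\delta)\|h_{T\cup S}\|^2\le\|\Phi h_R\|^2\le2V/\gamma .
\]
So $\|h\|^2\le AV$. The other two bounds follow from (\ref{GV}).
\end{proof}

\begin{lemma}\label{lem:mean}
For each $k$-set $T$, let $h=h(T)\in\Null$ satisfy $G(h_{T^c})\le(1+\gamma)k$. If $T$ is uniformly random, then
\[
\E G(h_T)\le(1-c_1)\E G(h_{T^c})+o(k),\qquad c_1=\frac{(1-\kappa)(1-\delta)^2}{9(A+2)},
\]
as $k,N\to\infty$, uniformly in $\Phi$ and in the choice of $h$.
\end{lemma}

\begin{proof}
Fix a large integer $M$. Obtain $\tilde h$ from $h$ by rounding the entries of modulus greater than $1$ toward zero to multiples of $1/M$. By Lemma \ref{lem:var} there are at most $Ak$ such entries, so $\|\Phi\tilde h\|=O(\sqrt k/M)$. Write $\tilde h_j=p_ja_j$ with $|a_j|=\max\{1,|\tilde h_j|\}$.

Given $T$, let $S\subset T^c$ be the random set of Lemma \ref{lem:sample} with probabilities $p_j$ and $s=2k$. Let $T_1=\{i\in T\mid|a_i|>M\}$, so that $|T_1|\le Ak/M^2$. Put
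\[
x=a_{T\setminus T_1},\qquad v=a_{S\cup T_1},\qquad \bar v=\E[v\mid T].
\]
The vectors $x$ and $v$ satisfy the hypotheses of Lemma \ref{lem:key2}, which provides $C$, $P$, $\Psi$ and $w$.

We have $x+\bar v=\tilde h+u$, where $u$ is supported on $T$ and $|u_i|=1-p_i$. Thus $\|u\|^2=k-G(h_T)$. Since $|a_j|=1$ whenever $p_j<1$, pairwise independence gives $\E\|\Phi(v-\bar v)\|^2=\E\|v-\bar v\|^2=\E V$. Put $E_0=\E\|(I-P)\Phi(v-\bar v)\|^2$. By (\ref{iso}),
\[
\E\|\Psi(x+v)\|^2=k-\E G(h_T)+\E V-E_0+O(k/M).
\]
Moreover $\E\|v\|_0=\E\sum_{j\notin T}p_j+O(k/M)$ and $\|x\|_0=k-O(k/M)$. Substituting in (\ref{key2}) and using (\ref{GV}), we obtain
\begin{equation}\label{almost}
\E G(h_T)\le\E G(h_{T^c})-(1-\kappa)\bigl(\E\|w\|^2+E_0\bigr)+O(k/M).
\end{equation}

We now bound the subtracted term from below. Let $(S',v',C',w')$ be a copy of $(S,v,C,w)$ that is conditionally independent given $T$. Put $\Delta v=v-v'$, $\Delta x=x_C-x_{C'}$, and
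\[
b=\Phi\Delta v+\Psi\Delta x=(w-w')+(I-P)\Phi\Delta v .
\]
Let $\alpha,\beta,B$ be the square roots of $\E\|\Delta v\|^2$, $\E\|\Delta x\|^2$ and $\E\|b\|^2$. Then
\[
\alpha^2=\E\|\Phi\Delta v\|^2=2\E V,\qquad B^2\le2\bigl(\E\|w\|^2+E_0\bigr).
\]
By (\ref{iso}), $\E\|\Psi\Delta x\|^2=\beta^2+O(k/M^2)$. The triangle inequality now gives
\begin{equation}\label{tri}
\alpha\le\beta+B+O(\sqrt k/M).
\end{equation}

The vector $\Delta x$ is supported on $T$, and $\Delta v$ on $T^c$. Given $T$, the number $\|\Delta v\|_0$ is a sum of pairwise independent indicators with mean $2V\le(1+\gamma)k$. By Chebyshev's inequality it exceeds $(1+2\gamma)k$ with probability $O(1/k)$. Outside this event, (\ref{standing}) gives
\[
|\langle\Phi\Delta v,\Phi\Delta x\rangle|=|\langle\Delta v,K\Delta x\rangle|\le\delta\|\Delta v\|\|\Delta x\|.
\]
On the event itself the inner product is $O(k)$. Therefore
\[
\E\|\Psi\Delta x\|^2=\E\langle b-\Phi\Delta v,\Phi\Delta x\rangle\le(\sqrt2B+\delta\alpha)\beta+O(1).
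\]
It follows that $\beta\le\sqrt2B+\delta\alpha+O(\sqrt k/M)$. With (\ref{tri}) we get $(1-\delta)\alpha\le3B+O(\sqrt k/M)$, and so
\[
\E\|w\|^2+E_0\ge\frac{(1-\delta)^2}9\,\E V-O(k/M).
\]
Insert this in (\ref{almost}) and use $V\ge G(h_{T^c})/(A+2)$. Since $M$ can be arbitrarily large, the lemma follows.
\end{proof}

Call $f:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is continuous and not identically zero, $f(0)=0$, and $f'$ is nonnegative, nonincreasing and convex on $(0,\infty)$. Examples are $u^q$ for $q\in(0,1]$, $\log(1+u/a)$ and $u/(u+a)$ for $a>0$. Write $f[x]=\sum_if(|x_i|)$.

\begin{theorem}\label{thm:most}
For every $\bar\delta\in(0,1)$ there are $\rho\in(0,1)$, $c>0$ and $N_0$ with the following property. Let $k\ge N_0$ and $n\ge N_0k$, and let $\Phi$ have unit columns and $\delta_{2k}\le\bar\delta$. Then all but a fraction at most $e^{-ck}$ of the $k$-sets $T$ satisfy
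\begin{equation}\label{nspf}
f[h_T]\le\rho\,f[h_{T^c}]\quad\hbox{for all $h\in\Null$ and all admissible $f$.}
\end{equation}
For each such $T$, every $q\in(0,1]$ and every $x\in\R^n$, any $\ell_q$ minimizer $x^{(q)}$ subject to $\Phi z=\Phi x$ satisfies
\[
\|x-x^{(q)}\|_q^q\le\frac{2(1+\rho)}{1-\rho}\,\|x-x_T\|_q^q .
\]
In particular, every vector supported on $T$ is recovered for every $q$.
\end{theorem}

\begin{proof}
By (\ref{order}), condition (\ref{standing}) holds for large $k$ with $\delta=(1+\bar\delta)/2$ and $\gamma=(1-\bar\delta)/4$. Put
\[
\rho_0=\max\Bigl\{1-c_1,\frac1{1+\gamma}\Bigr\},\quad
\rho=\frac{1+\rho_0}2,\quad
c_2=\frac{1-\rho_0/\rho}2,\quad
c_3=\frac{c_2(1-\delta)}8,
\]
and
\[
Z(T)=\sup_{h\in\Null}\bigl(G(h_T)-\rho_0G(h_{T^c})\bigr)\in[0,k].
\]
Choose $h(T)$ for which the expression in parentheses is at least $\max\{0,Z(T)-1\}$. Then $G(h_{T^c})\le k/\rho_0\le(1+\gamma)k$, so Lemma \ref{lem:mean} gives $\E Z=o(k)$.

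Exchanging one element of $T$ changes $Z$ by at most $2$. Exposing the elements of $T$ one at a time and applying Azuma's inequality gives $\Prob(Z\ge\E Z+t)\le e^{-t^2/(8k)}$. Hence, for large $k$ and $N$,
\begin{equation}\label{Zsmall}
Z(T)<c_2c_3k
\end{equation}
except with probability $e^{-ck}$, where $c=(c_2c_3)^2/32$.

Fix $T$ satisfying (\ref{Zsmall}). We claim that $G(h_T)\le\rho\,G(h_{T^c})$ for all $h\in\Null$. Suppose instead that $G_0:=G(h_T)>\rho\,G(h_{T^c})$. Then $Z(T)\ge2c_2G_0$, so $0<G_0<c_3k$.

Put $t=2G_0/k<1$. We have $G(h_{T^c})\le tk$ and $g(u)\ge\min\{|u|,1\}$. So at most $k$ entries of $h_{T^c}$ exceed $t$ in modulus, and the remaining part $h_R$ of $h_{T^c}$ has $\|h_R\|_1\le tk$. Applying (\ref{frac}) with probabilities $|h_j|/t$ and $\xi_j=\pm t$ gives
\[
(1-\delta)\|h_T\|^2\le\|\Phi h_R\|^2\le2t^2k=8G_0^2/k .
\]
Let $\lambda=c_3k/G_0>1$. Since $2|u|-u^2\le g(u)\le2|u|$ and $g(\lambda u)\le\lambda g(u)$, we get
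\[
G(\lambda h_T)\ge\lambda G_0-\lambda^2\|h_T\|^2\ge(1-c_2)c_3k,\qquad G(\lambda h_{T^c})\le c_3k/\rho .
\]
Thus $Z(T)\ge c_2c_3k$, contrary to (\ref{Zsmall}). The claim is proved.

Let $f$ be admissible. Since $f'$ is convex, nonincreasing and nonnegative, there is a positive measure $\mu$ on $(0,\infty)$ with $f'(u)=f'(\infty)+\int\max\{a-u,0\}\,d\mu(a)$. Integrating, we obtain
\[
f(u)=f'(\infty)\,u+\int\frac{a^2}2\,g(u/a)\,d\mu(a),\qquad
u=\lim_{a\to\infty}\frac a2\,g(u/a).
\]
The claim applies to $h/a$ for every $a>0$, and (\ref{nspf}) follows.

Finally take $f(u)=u^q$ and $h=x^{(q)}-x$. Minimality and subadditivity give $f[h_{T^c}]\le f[h_T]+2f[x_{T^c}]$. By (\ref{nspf}), $f[h_{T^c}]\le2f[x_{T^c}]/(1-\rho)$ and $f[h]\le(1+\rho)f[h_{T^c}]$. This is the stated estimate.
\end{proof}

\begin{remark}
The range $\bar\delta<1$ is optimal. The matrix $[\,I\ \ I\,]$ has unit columns and $\delta_{2k}=1$, and it recovers no nonzero vector. Nor can the exceptional supports be avoided when $\bar\delta>\delta^*(q)$. Indeed, the direct sum of a matrix from Theorem \ref{thm:all}(b) with an identity matrix has the same constants and the same failure, and its ratio $n/k$ can be arbitrarily large.
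\end{remark}

\section{Conclusion}

For matrices with unit columns and large sparsity, $\ell_q$ minimization has two sharp RIC bounds. The bound for recovery on all supports is $\delta^*(q)$, which exceeds the optimal bound for general matrices at every $q\in(0,1)$. The bound for recovery on almost all supports, when $n/k$ is also large, is $1$ for every $q$.

We do not know whether the factor $1-\frac1{2k}$ in Theorem \ref{thm:all}(a) can be removed. Our proof of Theorem \ref{thm:most} gives a very large $N_0$, and a realistic estimate would be useful. The bound for almost all supports without normalization of the columns also remains to be determined.

\begin{thebibliography}{99}

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194 (2021).

\bibitem{BMW} A. Barg, A. Mazumdar and R. Wang, Random subdictionaries and coherence conditions for sparse signal recovery, arXiv:1303.1847.

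\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014).

\bibitem{CT} E. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005).

\bibitem{Ch} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

\bibitem{DG} M. E. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009).

\bibitem{FR} S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{FS} J. Fox and B. Sudakov, Dependent random choice, Random Structures Algorithms 38 (2011).

\bibitem{GN} R. Gribonval and M. Nielsen, Sparse representations in unions of bases, IEEE Trans. Inform. Theory 49 (2003).

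\bibitem{HS} Y. Hsia and R.-L. Sheu, On RIC bounds of compressed sensing matrices for approximating sparse solutions using $\ell_q$ quasi norms, arXiv preprint, December 2013.

\bibitem{LM} G. Lecu\'e and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017).

\bibitem{Ol} R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016).

\bibitem{RV} M. Rudelson and R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, J. ACM 54 (2007).

\bibitem{Sa} M. R. Sampford, On sampling without replacement with unequal probabilities of selection, Biometrika 54 (1967).

\bibitem{Tr} J. A. Tropp, On the conditioning of random subdictionaries, Appl. Comput. Harmon. Anal. 25 (2008).

\bibitem{WLZ} J. Wen, D. Li and F. Zhu, Stable recovery of sparse signals via $l_p$-minimization, Appl. Comput. Harmon. Anal. 38 (2015).

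\bibitem{WC} R. Wu and D.-R. Chen, The improved bounds of restricted isometry constant for recovery via $\ell_p$-minimization, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{Zh} C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).

\bibitem{ZL} R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019).

\end{thebibliography}

\end{document}
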